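# The Asymptotic Price of Unknown Sensors in Uncertain Naïve Bayes

Claude

*Autonomous unpublished manuscript*

***Abstract*—When each node of a naïve Bayes network is trained on only $N$ samples per class, second-order inference can become certain of the wrong class as nodes are added. This work asks how well any fusion rule can do in that regime. The nodes are independent draws from an unknown population, and their observations may be continuous. The benchmark is an oracle that knows the population. Its information is measured by $1-e^{-C}$, where $C$ is its Chernoff exponent. We give prior-free rules whose overconfidence is bounded at all network sizes. For two classes, we then find what fraction of the oracle's information can be guaranteed as an error exponent. The best fraction is zero if the oracle has all $N$ samples. If the oracle has one sample fewer per class, it is at least $N/(4N+4)$, and it tends to exactly $2N/(2N+1)$ in the limit of weak nodes. If the oracle has $\lceil N/\log N\rceil$ fewer samples, it is $1-(\log\log N+1+o(1))/\log N$, with no restriction on the population. The last two values cannot be improved even when the nodes are known to be identical and binary.**

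***Index Terms*—Uncertain Bayesian networks, error exponents, empirical Bayes, universal classification, e-values**

## I. Introduction

Likelihood fusion rests on the expectation that more sensors give a better decision. Kaplan and Hare [1] showed that this can fail when the likelihoods are learned. They gave each node a Dirichlet posterior based on a fixed amount of training data and let the number of nodes grow. The reported uncertainty vanishes whenever a certain quasi-divergence is nonzero, but the declared class is wrong when it is negative. They left open when confidence is justified, along with the cases of several classes and continuous observations.

Behind these questions is one that does not depend on the representation of uncertainty: how much of the evidence in a large network of barely trained sensors can actually be used? A designer who knew the population from which the sensors were drawn would take it as the prior and be optimal. A designer who does not must work without ever estimating any single sensor accurately.

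Several lines of work address parts of this problem. With identical nodes it is classification from training sequences, studied by Gutman [2] and more recently in [3], [4]. The criterion used here, the fraction of an oracle's exponent that can be guaranteed universally, comes from [5], [6]. Those methods pool the training data, which can destroy all information when the nodes differ. For differing nodes, bias-corrected distance classifiers are consistent with fixed training sizes under separation conditions [7], and one sample per class is enough to beat chance [8]. Empirical Bayes classifiers estimate the population in Gaussian models [9], [10]. In mean estimation, Johns [11] and Ignatiadis et al. [12] use a held-out replicate to compete with an oracle that has one replicate fewer, and we borrow that benchmark. To our knowledge, no earlier work determines the attainable fraction of the oracle's error exponent for heterogeneous nodes with a fixed training size.

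This paper determines that fraction for two classes and independent nodes in two regimes: weak nodes with any $N$, and arbitrary nodes with large $N$. The oracle must give up one training sample per class in the first regime and a vanishing proportion of them in the second. Beyond that, arbitrary heterogeneity costs no more than identical binary nodes do. The achievability results hold for any number of classes.

The rules are built from known parts. Testing each class by exchangeability appears in [13], and the factors we multiply are conformal or group-invariance e-values [14], [15]. Countable mixtures of such products give universal sequential tests. The closest result of that kind is by Ramdas [16], who attains the optimal growth of evidence in two-sample testing with identically distributed data. The contributions here are the bound on the decision error, the comparisons with the oracle, and the matching converses.

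Section II defines the model and the oracle, and Section III defines the rules. Section IV states the results, which Section V illustrates. Sections VI and VII discuss limitations and conclude. The longer proofs are in the appendices.

## II. Naïve Bayesian Networks with a Known Population

The parent $H$ takes values in $\{0,\dots,M-1\}$ and has $d$ children. Observations lie in a space $\mathcal Z$ with a countably generated $\sigma$-field, such as a finite set or $\mathbb R^n$. Node $i$ is described by its conditional distributions $\theta_i=(p_{i,0},\dots,p_{i,M-1})$. Its *record* $w_i$ consists of $N$ training samples from each $p_{i,h}$ and one observation $z_i\sim p_{i,H}$. All samples are independent given $H$ and the $\theta_i$.

Unless stated otherwise, the $\theta_i$ are independent draws from a *population* $G$. The model of [1] is the case where $G$ is a product over classes. We call $G$ *$\eta$-weak* if, almost surely, the $p_h$ are mutually absolutely continuous and $|\log(dp_h/dp_g)|\le\eta$ for all $g,h$.

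For a rule that declares $\hat h_d$, the error probability and error exponent are

$$P_e(d)=\max_h\Pr(\hat h_d\ne h\mid H=h),\qquad \mathcal E(G)=\liminf_{d\to\infty}-\frac1d\log P_e(d). \tag{1}$$

For $0\le j\le N$, let $\omega^{(j)}$ be a node's training data with the last $j$ samples of every class removed. Let $P_h^{(j)}$ be the law of $(\omega^{(j)},z)$ given $H=h$, averaged over $G$. Define

$$F^{(j)}_{hg}(\lambda)=1-\int\big(dP_h^{(j)}\big)^{1-\lambda}\big(dP_g^{(j)}\big)^{\lambda},\qquad c_j(G)=\min_{g\ne h}\ \sup_{0<\lambda<1}F^{(j)}_{hg}(\lambda). \tag{2}$$

Consider an oracle that knows $G$ and sees $(\omega_i^{(j)},z_i)$ at each node. By Chernoff's theorem [17], applied to each pair of classes, its smallest error probability satisfies $P_e(d)^{1/d}\to1-c_j(G)$. We call $c_j(G)$ the oracle's *information*. When it is small, it agrees to first order with the oracle's exponent $-\log(1-c_j(G))$.

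Each $F=F_{hg}^{(j)}$ is concave and nonnegative, so for $0<\mu\le1/2$,

$$\max_{\mu\le\lambda\le1-\mu}F(\lambda)\ge(1-\mu)\sup_\lambda F(\lambda). \tag{3}$$

If $j<N$, then $c_j(G)>0$ exactly when $G(p_g\ne p_h)>0$ for every pair $g\ne h$. To see this, suppose $P_g^{(j)}=P_h^{(j)}$, and consider the event that $z$ and one training sample both lie in a set $A$. Using a sample of class $g$ and then one of class $h$ gives

$$E[p_g(A)(p_h(A)-p_g(A))]=E[p_h(A)(p_h(A)-p_g(A))]=0.$$

Subtracting, and letting $A$ range over a countable generating algebra, gives $p_g=p_h$ almost surely. The other direction is immediate.

## III. Naïve Bayesian Networks with an Unknown Population

Fix $1\le k\le N$. Let $T_h$ act on a record by cyclically shifting $k+1$ of its entries: the last $k$ training samples of class $h$, and $z$. If $H=h$, then $T_h$ preserves the law of the record, whatever $\theta$ is.

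A *score* is a measurable function $f$ of the record that is positive and bounded away from zero and infinity. It defines a factor of evidence against class $h$,

$$e_h^f(w)=\frac{(k+1)f(w)}{\sum_{j=0}^kf(T_h^jw)}. \tag{4}$$

This factor averages to one over the shifts of any record.

Fix a countable algebra generating the $\sigma$-field on records. Let $f_1,f_2,\dots$ list its simple functions with positive rational values. The rule $\mathcal R_k$ computes

$$S_h(d)=\frac12+\sum_{m\ge1}2^{-m-1}\prod_{i=1}^de_h^{f_m}(w_i),\qquad \pi_d(h)=\frac{1/S_h(d)}{\sum_g1/S_g(d)}. \tag{5}$$

It reports $\pi_d$ as the class probabilities and declares a class that maximizes $\pi_d$.

When $\mathcal Z$ has $K$ elements, the infinite sum can be replaced by counts. Let $\mathbf m_i$ be the histogram of the $k+1$ entries of $w_i$ that $T_h$ moves, and let $K_i$ be the size of its support. The *class-$h$ cell* of node $i$ consists of:

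- the histogram $\mathbf m_i$;
- the histogram of the first $N-k$ samples of each class;
- the histogram of the last $k$ samples of each class other than $h$.

Suppose $t_i$ earlier nodes share this cell, and $t_i'$ of them also share the value $z_i$. The *counting form* of $\mathcal R_k$ uses

$$S_h(d)=\frac12+\frac12\prod_{i=1}^d\frac{k+1}{m_{i,z_i}}\cdot\frac{t_i'+1}{t_i+K_i}. \tag{6}$$

The product equals the average of $\prod_i(k+1)\beta_{\mathrm{cell}(i)}(z_i)/m_{i,z_i}$, where each cell has an independent uniform Dirichlet vector $\beta$ on the support of its histogram $\mathbf m$. It is therefore again a mixture of products of factors (4). The second-order distribution now describes a group of nodes with similar data, where in [1] it describes a single node.

## IV. Theory

Let $h$ be the true class and $g\ne h$ a competitor. For $0<\lambda<1$, put $s=\lambda/(1-\lambda)$ and define

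$$\Psi(w)=\Big[\frac1{k+1}\sum_{j=0}^ke_g^f(T_h^jw)^{-s}\Big]^{1-\lambda},\qquad \Phi_{hg}(f,\lambda)=E[\Psi(w)\mid H=h]. \tag{7}$$

The evidence against the *wrong* class is averaged here over the shifts of the *true* class. The first lemma shows that this single-node quantity controls the whole network.

**Lemma 1.** *If $f$ is a score and $\rho>\Phi_{hg}(f,\lambda)$, then there is a finite $C$ such that, for all $d$,*

$$E\big[(S_h(d)/S_g(d))^\lambda\mid H=h\big]\le C\rho^d. \tag{8}$$

*Proof.* See Appendix A. □

The second lemma compares $\Phi_{hg}$ with the oracle.

**Lemma 2.** *For every $G$ and $g\ne h$, we have $\inf_{f,\lambda}\Phi_{hg}(f,\lambda)\le1-\Gamma(G)$, where $\Gamma$ may be any of the following.*

*(a) $\displaystyle\Gamma(G)=\frac{k}{4(k+1)}\,c_1(G)$.*

*(b) $\displaystyle\Gamma(G)=\Big(\frac{2N}{2N+1}-C_N\eta\Big)c_1(G)$, provided that $k=N$ and $G$ is $\eta$-weak. The constant $C_N$ depends only on $N$.*

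*(c) $\Gamma(G)=\gamma_k\,c_k(G)$, where $\gamma_k$ depends only on $k$ and*

$$\gamma_k=1-\frac{\log\log k+1+o(1)}{\log k}\qquad(k\to\infty). \tag{9}$$

*Proof.* See Appendices B, C and D. □

None of these constants depends on $M$ or $\mathcal Z$. The two lemmas give the main result.

**Theorem 1.** *For $M\ge2$ and $1\le k\le N$, the rule $\mathcal R_k$ has the following properties.*

*(i) For every fixed sequence of nodes $\theta_1,\theta_2,\dots$ and every $0<\alpha<1$,*

$$\Pr\big(\pi_d(h)\le\alpha\text{ for some }d\mid H=h\big)\le\frac{2(M-1)\alpha}{1-\alpha}. \tag{10}$$

*(ii) For every population $G$ and every applicable $\Gamma$ from Lemma 2,*

$$\limsup_{d\to\infty}P_e(d)^{1/d}\le1-\Gamma(G), \tag{11}$$

*so $\mathcal E(G)\ge\Gamma(G)$. Also, $\limsup_d(1-\pi_d(H))^{1/d}\le1-\Gamma(G)$ almost surely.*

*Proof.* (i) Under $H=h$, the factors $e_h^f(w_i)$ are independent with mean one. Hence $S_h$ is a nonnegative martingale starting at one. By Ville's inequality [18], it ever reaches a level $x$ with probability at most $1/x$. Since $S_g\ge1/2$, we have $1/\pi_d(h)\le1+2(M-1)S_h(d)$, and (10) follows.

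(ii) We may assume $\Gamma(G)>0$. Take $1-\Gamma(G)<\rho<\rho'<1$. The lemmas give (8) for each $g\ne h$, with some $\lambda$. Declaring $g$ requires $S_h/S_g\ge1$, so Markov's inequality and a union bound give (11). By the Borel–Cantelli lemma, almost surely $S_h/S_g\le(\rho')^{d/\lambda}\le(\rho')^d$ for all large $d$. The last claim follows from $1-\pi_d(h)\le\sum_{g\ne h}S_h/S_g$. □

For precise naïve Bayes with the true likelihoods and a uniform prior, Ville's inequality gives (10) without the factor 2. Thus $\mathcal R_k$ has nearly the same protection against overconfidence, and it converges to false certainty with probability zero.

The next theorem limits all rules, including randomized rules and rules that do not satisfy (10). Each infimum excludes populations for which the denominator is zero. For a point mass $G$, the value $c_j(G)$ does not depend on $j$, and we write $c(G)$.

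**Theorem 2.** *Let $M=2$, $\mathcal Z=\{0,1\}$ and $\eta>0$. Every rule satisfies the following.*

*(a) Over $\eta$-weak populations, $\inf\mathcal E(G)/c_0(G)=0$.*

*(b) Over $\eta$-weak point masses, $\inf\mathcal E(G)/c(G)\le2N/(2N+1)$.*

*(c) Over all point masses, $\inf\mathcal E(G)/c(G)\le1-(\log\log N+1+o(1))/\log N$ as $N\to\infty$. The $o(1)$ term does not depend on the rule.*

*Proof.* See Appendix E. □

To combine the theorems, define the best guaranteed fraction

$$\Lambda_j=\sup_{\text{rules}}\ \inf_{G}\ \frac{\mathcal E(G)}{c_j(G)},$$

and let $\Lambda_j(\eta)$ be the same quantity over $\eta$-weak populations.

**Corollary 1.** *Let $M=2$, and let $\mathcal Z$ have a nontrivial $\sigma$-field. For every $N\ge1$,*

$$\Lambda_0=\Lambda_0(\eta)=0,\qquad \Lambda_1\ge\frac N{4(N+1)},\qquad \lim_{\eta\to0}\Lambda_1(\eta)=\frac{2N}{2N+1}. \tag{12}$$

*As $N\to\infty$,*

$$\Lambda_{\lceil N/\log N\rceil}=1-\frac{\log\log N+1+o(1)}{\log N}. \tag{13}$$

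*Proof.* The upper bounds follow by embedding the binary populations of Theorem 2 in $\mathcal Z$. The lower bounds in (12) follow from Theorem 1 with $k=N$. For (13), take $k=\lceil N/\log N\rceil$. Then $\log k=\log N-O(\log\log N)$, so replacing $k$ by $N$ in (9) changes only the $o(1)$ term. □

For finite alphabets, the guarantee holds at every network size and needs no random population.

**Corollary 2.** *Let $|\mathcal Z|=K$, and let $J$ be the number of possible cells for one class. The counting form satisfies (10). For every $d$ and all fixed $\theta_1,\dots,\theta_d$ with empirical distribution $G_d$, it also satisfies*

$$P_e(d)\le2(M-1)(d+1)^{J(K-1)}\big(1-\Gamma(G_d)\big)^d, \tag{14}$$

*where $\Gamma$ is any choice from Lemma 2 that applies to $G_d$.*

*Proof.* See Appendix A. □

## V. Examples

Consider first the example of [1], in which every node has $\mathbf p_1=[.3,.7]^T$ and $\mathbf p_0=[.1,.9]^T$. With $N=2$ and $H=1$, the quasi-divergence is $-0.06$, so second-order inference becomes certain of the wrong class.

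For $\mathcal R_N$, take $\lambda=1/2$ and $f=\sqrt{p_h(z)/p_g(z)}$. Jensen's inequality gives, for either true class,

$$\Phi_{hg}^2\le E[1/e_g^f]=\frac{1+N\big(\sqrt{.03}+\sqrt{.63}\big)^2}{N+1}.$$

The error exponent therefore exceeds $0.022$ for $N=2$ and $0.027$ for $N=5$. With known likelihoods, the optimal exponent is about $0.034$. The rule is not told that the nodes are identical.

Next, let the two Bernoulli parameters at each node be independent and uniform on $[0,1]$, with $N=2$. Pooling across nodes makes both classes look like fair coins, so $c_2(G)=0$. An oracle with one sample per class predicts a one with probability $1/3$ or $2/3$ under each class. Its two predictions differ at half of the nodes, which gives $c_1(G)=1/2-\sqrt2/3\approx0.029$. The same rule $\mathcal R_2$ has exponent at least $c_1(G)/6$.

## VI. Discussion

The jump from $\Lambda_0=0$ to $\Lambda_1\ge1/8$ has a simple explanation. An oracle can use a pattern that involves every training sample of a node, such as the parity of the whole record in Appendix E. A rule without the prior has no labeled sample left with which to check that pattern. One spare sample per class provides the check, and the check can be repeated at every node.

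A bounded measure of information such as $c_j$ is needed because no rule attains a fixed fraction of an arbitrarily large Chernoff exponent. Take $\mathbf p_0=[0,0,1]$, $\mathbf p_1=[\frac12,\frac12,0]$ with $H=1$, and compare $\mathbf p_0=[0,\frac12,\frac12]$, $\mathbf p_1=[1,0,0]$ with $H=0$. The oracle never errs in either model. Yet both models give probability $2^{-(N+1)}$ to the record whose class-0 samples are all 3, whose class-1 samples are all 1, and whose observation is 2. Every rule thus has exponent at most $(N+1)\log2$ in one of them.

The results have limits. They rely on independence of the nodes. The bound (10) controls overconfidence but does not make $\pi_d$ a posterior. The constant in (8) depends on $G$, and $J$ in (14) grows quickly with $N$, $K$ and $M$, so many nodes may be needed before the exponent dominates. The value of $\Lambda_1$ is located only between $N/(4N+4)$ and $2N/(2N+1)$, and it remains open whether it tends to one.

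## VII. Conclusion

With independent nodes and limited training data, a fusion rule can bound its overconfidence at all network sizes and still compete with an oracle that knows the node population. For two classes, the best guaranteed fraction of the oracle's information is zero at equal training size. Against an oracle with one sample fewer, it is $2N/(2N+1)$ in the weak-node limit. Against an oracle with $\lceil N/\log N\rceil$ fewer samples, it is given by (13) for arbitrary populations. Dependent nodes and smaller prefactors are natural next problems.

## Appendix A: Proofs of Lemma 1 and Corollary 2

Suppose that $S_g(d)\ge b\prod_ie_g^f(w_i)$ for all records, with a constant $b>0$. Replace each $w_i$ by $T_h^{j_i}w_i$, where the $j_i$ are independent and uniform on $\{0,\dots,k\}$. Under $H=h$, this does not change the law of the data.

Write $E_*$ for the average over the $j_i$ with the records held fixed. By (4), $E_*S_h=1$. Hölder's inequality gives

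$$E_*(S_h/S_g)^\lambda\le(E_*S_h)^\lambda\,(E_*S_g^{-s})^{1-\lambda}\le b^{-\lambda}\prod_i\Psi(w_i).$$

Since the records are independent,

$$E(S_h/S_g)^\lambda\le b^{-\lambda}\prod_{i=1}^dE\,\Psi(w_i). \tag{15}$$

This proves Lemma 1 for $f=f_m$, with $b=2^{-m-1}$.

For a general score $f$, let $\nu$ be the sum of the laws of the finitely many records $T_g^{j'}T_h^jw$. Some sequence of the $f_m$, uniformly bounded away from zero and infinity, converges to $f$ $\nu$-almost everywhere. By bounded convergence, $\Phi_{hg}(f_m,\lambda)<\rho$ for some $m$. This proves Lemma 1.

For Corollary 2, the proof of (10) is unchanged. Consider a cell with $n$ nodes, support size $K'$ and observation counts $n_1,\dots,n_{K'}$. A multinomial probability is at most one, so for every pmf $\beta'$,

$$\int\prod_v\beta_v^{n_v}\,d\beta=\binom{n+K'-1}{K'-1}^{-1}\binom{n}{n_1\cdots n_{K'}}^{-1}\ge(d+1)^{-(K-1)}\prod_v(\beta'_v)^{n_v}.$$

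Hence (15) holds with $b=\frac12(d+1)^{-J(K-1)}$ for every score that depends only on the class-$g$ cell and $z$. The scores in Appendices B–D have this form, since they are built from probabilities that depend only on histograms. Choose them for the population $G_d$. By the inequality of arithmetic and geometric means, $\prod_iE\Psi(w_i)\le\Phi_{hg}(f,\lambda)^d$. Optimizing over these scores and summing over $g\ne h$ gives (14). □

The next appendices also use the following bound. Let $U$ be either a constant or $(\theta,\omega^{(k)})$. Under $H=h$, the shift $T_h$ preserves the law of $w$ given $U$, so Jensen's inequality gives

$$\Phi_{hg}(f,\lambda)\le E\Big[\big(E[e_g^f(w)^{-s}\mid U]\big)^{1-\lambda}\Big]. \tag{16}$$

## Appendix B: Proof of Lemma 2(a)

Let $P$ be the law of $w$ under $H=h$. Let $P_j$ be the law of $T_g^{-j}w$, and let $\bar P$ be the average of $P_0,\dots,P_k$. Put $v=dP/d\bar P\le k+1$, so that $P_j$ has density $v\circ T_g^j$. For $f=\sqrt{v+\epsilon}$,

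$$E\frac{f(T_g^jw)}{f(w)}\le\int\sqrt{v\,(v\circ T_g^j+\epsilon)}\,d\bar P\le\int\sqrt{dP\,dP_j}+\sqrt\epsilon.$$

Let $j\ne0$. Under $P_j$, the observation slot holds a class-$g$ sample, and the original observation sits in one of the class-$g$ training slots. Delete that slot and the last slot of every other class. This map sends $P$ to $P_h^{(1)}$ and $P_j$ to $P_g^{(1)}$. A measurable map cannot decrease the Bhattacharyya coefficient, so (3) gives

$$\int\sqrt{dP\,dP_j}\le1-F^{(1)}_{hg}(1/2)\le1-c_1(G)/2.$$

Averaging over $j$ yields $E[1/e_g^f]\le1-\frac{k}{2(k+1)}c_1(G)+\sqrt\epsilon$. Apply (16) with $\lambda=1/2$ and constant $U$, use $\sqrt{1-x}\le1-x/2$, and let $\epsilon\to0$. □

## Appendix C: Proof of Lemma 2(b)

All $O(\cdot)$ constants depend only on $N$. We may assume that $\eta$ is small, since $f=1$ gives $\Phi_{hg}=1$ and $C_N$ can be enlarged.

Write $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$ for the samples of classes $g$ and $h$. Let $P$ be the law of the record under $H=h$. Let $\bar P$ be its law when $y$ and $z$ are drawn from $p_g$ instead. Then $\bar P$ is invariant under all permutations of $(x,y,z)$. The density $v=dP/d\bar P$ is $1+O(\eta)$, and it can be taken symmetric in $x$ and symmetric in $(y,z)$.

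Norms and inner products are in $L^2(\bar P)$. Let $\Pi_g$, $\Pi_h$ and $\Pi$ be the orthogonal projections that average over permutations of $(x,z)$, $(y,z)$ and $(x,y,z)$, respectively. Define

$$u=v-\Pi v,\qquad \phi=v-\Pi_gv=u-\Pi_gu,\qquad \psi=\Pi_h\phi,\qquad V=\|\phi\|^2.$$

Since $\Pi_h$ fixes both $u$ and $v$, we have $\langle v,\psi\rangle=\langle u,\psi\rangle=V$.

*Step 1: a spectral bound.* Fix a record and label the $2N+1$ entries of $(x,y,z)$. On their rearrangements, $u$ is a mean-zero function of the $N$-set placed in the $x$ slots. The function $\Pi_gu$ depends on the $N$-set placed in the $y$ slots, and equals the average of $u$ over the $N+1$ sets disjoint from it.

This averaging is the normalized adjacency operator of the Kneser graph $K(2N+1,N)$. Its eigenvalues are $(-1)^j(N+1-j)/(N+1)$ for $0\le j\le N$, and only constants have eigenvalue one [19, Sec. 9.4]. Hence $\|\Pi_gu\|\le\frac N{N+1}\|u\|$, which gives $V\ge\sigma\|u\|^2$ with $\sigma=(2N+1)/(N+1)^2$. Combining this with $V\le\|u\|\|\psi\|$ yields

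$$\|\psi\|^2\ge\sigma V. \tag{17}$$

*Step 2: the score.* Take $f=1+\phi/2$ and $\lambda=(N+1)/(2N+1)$. Because $\phi$ is symmetric in $x$ and in $y$, the cyclic averages in (4) and (7) coincide with $\Pi_g$ and $\Pi_h$. In particular, $e_g^f=1+\phi/2$. Since $|\phi|=O(\eta)$ and $\psi^2\le\Pi_h(\phi^2)$, Taylor's theorem gives

$$\Psi=\big[\Pi_h(1+\phi/2)^{-s}\big]^{1-\lambda}=1-\frac\lambda2\psi+\frac s8\big(\Pi_h(\phi^2)-\lambda^2\psi^2\big)+O(\eta)\,\Pi_h(\phi^2).$$

Integrate against $dP=v\,d\bar P$. The linear term contributes exactly $-\lambda V/2$. In the quadratic terms, replacing $v$ by one costs $O(\eta)V$. Using (17) and $s(1-\lambda^2\sigma)=2\lambda$,

$$\Phi_{hg}(f,\lambda)\le1-\big(\lambda/4-O(\eta)\big)V. \tag{18}$$

*Step 3: comparison with the oracle.* Let $\tau$ swap $z$ and $x_N$. Under permutations of $(x,z)$, the value of $v$ depends only on which of the $N+1$ entries is in the observation slot. The variance of these values is half their mean squared pairwise difference, so

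$$V=\frac N{2(N+1)}\|v-v\circ\tau\|^2. \tag{19}$$

Put $\omega=\omega^{(1)}$, $L=dP_h^{(1)}/dP_g^{(1)}\in[e^{-\eta},e^\eta]$ and $\chi^2=\int(L-1)^2\,dP_g^{(1)}$. Let $b=L(\omega,z)-L(\omega,x_N)$. Under $P$, the pairs $(\omega,z)$ and $(\omega,x_N)$ have laws $P_h^{(1)}$ and $P_g^{(1)}$. Since $b\circ\tau=-b$,

$$\langle v-v\circ\tau,b\rangle=2\langle v,b\rangle=2\chi^2.$$

Under $\bar P$, the entries $z$ and $x_N$ are independent and identically distributed given $(\theta,\omega)$. Therefore

$$\|b\|^2\le2\|L(\omega,z)-1\|^2\le2e^{N\eta}\chi^2.$$

The Cauchy–Schwarz inequality and (19) now give $V\ge\frac N{N+1}e^{-N\eta}\chi^2$.

Finally, for $0<t<1$, Taylor's theorem gives

$$t+(1-t)L-L^{1-t}\le\tfrac12t(1-t)e^{2\eta}(L-1)^2.$$

Integrating against $P_g^{(1)}$ shows that $c_1(G)\le e^{2\eta}\chi^2/8$. Substitute these bounds in (18) and use $\frac\lambda4\cdot\frac{8N}{N+1}=\frac{2N}{2N+1}$. □

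## Appendix D: Proof of Lemma 2(c)

For small $k$, take $\gamma_k=0$. For large $k$, set

$$\ell=\log k,\quad \mu=\frac{\log\ell}{\ell},\quad R=\ell^2,\quad R'=\frac k{\ell^4},\quad a=\frac1{k+1},\quad \delta=aRR'\le\ell^{-2}.$$

Write $\omega=\omega^{(k)}$, $F=F_{hg}^{(k)}$ and $c=\sup F\ge c_k(G)$. By (3), some $\lambda\in[\mu,1-\mu]$ has $F(\lambda)\ge(1-\mu)c$. Then $s\ge\mu$ and $1+s\le1/\mu$, so $(1+s)\delta\le1/4$ for large $k$.

Let $v_h$ and $v_g$ be densities of $P_h^{(k)}$ and $P_g^{(k)}$ with respect to their sum, and put $L=v_h/v_g\in[0,\infty]$. The score is $f=r(\omega,z)$, where $r$ is $L^{1-\lambda}$ clipped to $[1/R,R']$.

*Step 1: the cost of clipping.* Define

$$I=\lambda v_g(1-r)+(1-\lambda)v_h(1-r^{-s}),\qquad I^*=\lambda v_g+(1-\lambda)v_h-v_g^\lambda v_h^{1-\lambda}.$$

Then $I^*\ge0$ and $\int I^*=F(\lambda)$. There are three cases.

- Where $r$ is not clipped, $I=I^*$.
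- Where it is clipped from above, $v_gR'\le v_h(R')^{-s}$. Hence $I\ge(1-\lambda)v_h\big(1-(1+s)(R')^{-s}\big)$, while $I^*\le(1-\lambda)v_h$.
- Where it is clipped from below, $v_hR^s\le v_g/R$. Hence $I\ge\lambda v_g\big(1-1/(\lambda R)\big)$, while $I^*\le\lambda v_g$.

The function $(1+s)(R')^{-s}$ decreases in $s$ once $R'\ge e$. Therefore

$$\int I\ge(1-\kappa)(1-\mu)c,\qquad \kappa=\max\Big\{(1+\mu)(R')^{-\mu},\frac1{\mu R}\Big\}=\frac{1+o(1)}\ell. \tag{20}$$

*Step 2: moments of the score.* The value $r$ lies between $1$ and $L$, and $(\sqrt r+1)^2\le4R'$. Thus

$$v_g(r-1)^2\le4R'(\sqrt{v_h}-\sqrt{v_g})^2,\qquad v_h(r-1)^2\le4R'^2(\sqrt{v_h}-\sqrt{v_g})^2.$$

Since $\int(\sqrt{v_h}-\sqrt{v_g})^2=2F(1/2)\le2c$,

$$\int v_g(r-1)^2\le8R'c,\qquad \int v_h(r-1)^2\le8R'^2c,\qquad \int(v_h-v_g)r\le8R'c. \tag{21}$$

For the third bound, replace $r$ by $r-1$, factor $v_h-v_g$ as a difference of squares, and apply Cauchy–Schwarz with the first two bounds.

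*Step 3: one node.* Condition on $U=(\theta,\omega)$. Write $p\varphi$ and $q\varphi$ for the integrals of $\varphi(\omega,\cdot)$ against $p_g$ and $p_h$. Put

$$A=pr,\qquad B=q(r^{-s}),\qquad \xi=r/A-1.$$

Then $p\xi=0$, $|\xi|\le RR'$ and $p\xi^2\le RR'$. If $x_1,\dots,x_k$ are the last $k$ samples of class $g$, then

$$(e_g^f)^{-s}=A^sr(z)^{-s}\Big(1+a\xi(z)+a\sum_j\xi(x_j)\Big)^s\le A^sr(z)^{-s}\,e^{sa\xi(z)}\prod_je^{sa\xi(x_j)}.$$

As functions of $r$, the factor $r^{-s}$ decreases and $e^{sa\xi}$ increases. Chebyshev's association inequality therefore gives $q(r^{-s}e^{sa\xi})\le B\,q(e^{sa\xi})$. Using conditional independence, $ka\le1$, and $e^t\le1+t+t^2$ for $t\le1$, we obtain

$$E[(e_g^f)^{-s}\mid U]\le A^sB\,e^{s(u_1+u_2)},\qquad u_1=a\,q\xi,\quad u_2=s(a\,p\xi^2+a^2q\xi^2).$$

By (16) and the weighted inequality of arithmetic and geometric means,

$$\Phi_{hg}(f,\lambda)\le\lambda E[Ae^{u_1+u_2}]+(1-\lambda)EB. \tag{22}$$

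*Step 4: the remainder.* We have $|u_1|\le\delta\le1/4$ and $0\le u_2\le s(\delta+\delta^2)\le1/2$. Hence

$$e^{u_1+u_2}\le1+u_1+2u_2+2u_1^2\le1+a\,q\xi+2sa\,p\xi^2+2(1+s)a^2q\xi^2.$$

Since $A\ge1/R$,

$$A\,q\xi=qr-pr,\qquad A\,p\xi^2\le R\,p(r-1)^2,\qquad A\,q\xi^2\le2R\big(p(r-1)^2+q(r-1)^2\big).$$

Averaging over $U$ turns $p$ and $q$ into integration against $v_g$ and $v_h$. By (21),

$$E[Ae^{u_1+u_2}]\le EA+\big(8+16s+64(1+s)\delta\big)\delta c\le EA+24\delta c/\mu.$$

Also, $\lambda EA+(1-\lambda)EB=1-\int I$. Combining these facts with (20) and (22) gives

$$\Phi_{hg}(f,\lambda)\le1-\gamma_kc,\qquad \gamma_k=1-\mu-\kappa-24\delta/\mu.$$

Since $\delta/\mu\le1/(\ell\log\ell)$, this $\gamma_k$ satisfies (9). □

## Appendix E: Proof of Theorem 2

We use a standard change of measure. Let $P$ be the law of a record under population $G$ with $H=1$, and let $P'$ be its law under $G'$ with $H=0$. For every rule and every law $Q$ on records,

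$$\mathcal E(G)\le D_{KL}(Q\|P)\quad\text{or}\quad\mathcal E(G')\le D_{KL}(Q\|P'). \tag{23}$$

Indeed, under $Q^d$ one of the two declarations has probability at least $1/2$ for infinitely many $d$. Suppose it is $0$, and that $D_{KL}(Q\|P)$ is finite. By the law of large numbers, $\log(dQ^d/dP^d)\le d(D_{KL}(Q\|P)+\epsilon)$ with $Q^d$-probability tending to one. Along those $d$, the error under $P^d$ is then at least $(1/2-o(1))e^{-d(D_{KL}(Q\|P)+\epsilon)}$. The other case is symmetric.

Below, each Bernoulli law is identified with its mean.

*(a)* Let $t$ be uniform on $[1/4,3/4]$. Let $\varphi$ be the Legendre polynomial of degree $2N$ on that interval. It is orthogonal to all polynomials of lower degree, and $b=E[t^{2N}\varphi(t)]\ne0$. Let $G_\epsilon$ be the law of $(p_0,p_1)=(t,\,t+\epsilon\varphi(t))$, which is $\eta$-weak for small $\epsilon$.

Under $H=h$, exactly $N+h$ of the $2N+1$ entries come from $p_1$. Let the record $w$ contain $n(w)$ zeros. Given $t$, the derivative of its probability at $\epsilon=0$ is $\varphi(t)$ times a polynomial of degree $2N$ with leading coefficient $(N+h)(-1)^{n(w)}$. Averaging over $t$ gives

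$$P_h^\epsilon(w)=P^0(w)+\epsilon(N+h)\,b\,(-1)^{n(w)}+O(\epsilon^2),\qquad P^0(w)>0.$$

It follows that $c_0(G_\epsilon)$ is at least a positive constant times $\epsilon^2$. For $\epsilon'=\epsilon(N+1)/N$, however, $P_1^\epsilon-P_0^{\epsilon'}=O(\epsilon^2)$, so $D_{KL}(P_1^\epsilon\|P_0^{\epsilon'})=O(\epsilon^4)$. Apply (23) with $G=G_\epsilon$, $G'=G_{\epsilon'}$ and $Q=P_1^\epsilon$. One of the two ratios $\mathcal E/c_0$ is $O(\epsilon^2)$. Let $\epsilon\to0$.

*(b)* Let $G$ and $G'$ be the point masses at

$$(p_0,p_1)=\big(\tfrac12-(2N+2)\epsilon,\ \tfrac12+2N\epsilon\big)\quad\text{and}\quad\big(\tfrac12-2N\epsilon,\ \tfrac12+(2N+2)\epsilon\big).$$

Under $Q$, let all entries be independent. Give the class-0 samples mean $\frac12-(2N+1)\epsilon$, the class-1 samples mean $\frac12+(2N+1)\epsilon$, and $z$ mean $\frac12$.

As $\epsilon\to0$, both divergences in (23) are asymptotic to $2(2N+4N^2)\epsilon^2$. Both $c(G)$ and $c(G')$ are asymptotic to $2(2N+1)^2\epsilon^2$. The ratio tends to $2N/(2N+1)$.

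*(c)* Let $N$ be large, and put

$$\ell=\log N,\qquad \mu=\frac{\log\ell}\ell,\qquad \beta=\frac1{N\ell},\qquad \tau=\frac{1-4\mu}\ell.$$

Let $G$ and $G'$ be the point masses at $(p_0,p_1)=(\epsilon,\beta\epsilon)$ and $(\epsilon,0)$. Under $Q$, let all entries be independent, with means $\epsilon$ for class 0, zero for class 1, and $\tau\epsilon$ for $z$. All limits below are as $\epsilon\to0$ with $N$ fixed.

For $G'$ we have $c(G')=\epsilon$, so

$$\frac{D_{KL}(Q\|P')}{c(G')}\to1-\tau+\tau\log\tau=1-\frac{\log\ell+1+o(1)}\ell, \tag{24}$$

where $o(1)$ refers to $N\to\infty$.

For $G$, since $1\le\tau/\beta\le N$,

$$\frac{D_{KL}(Q\|P)}\epsilon\to N\beta+\tau\log\frac\tau\beta-\tau+\beta\le1-4\mu+\frac1\ell.$$

Taking $\lambda=1-\mu$ in (2) gives

$$\frac{c(G)}\epsilon\ge\frac{1-\epsilon\beta^\mu-(1-\beta\epsilon)^\mu(1-\epsilon)^{1-\mu}}\epsilon\to1-\mu+\mu\beta-\beta^\mu\ge1-\mu-\frac1\ell.$$

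For large $N$, the limiting ratio for $G$ is therefore at most $1-2\mu$, which is smaller than (24). The claim follows from (23). □
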